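# Minimizing ReLU Recurrent Neural Networks Is Harder than the Halting Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact minimization of the number of neurons in single-layer, ReLU-activation, rational-weight recurrent neural networks (RNNs) with softmax, viewed as recognizers of weighted languages. This problem was known to be undecidable. We show that it is strictly harder than the halting problem, and hence than equivalence. For every fixed $n\ge 2$, deciding whether an RNN has an equivalent with at most $n$ neurons is $\Sigma^0_2$-complete, even for consistent RNNs over $\max(2,n-1)$ letters. For consistent RNNs this threshold is exact, since a halting oracle decides the cases $n\le1$. Deciding whether an RNN is already minimal is $\Pi^0_2$-complete. Finally, when a two-neuron equivalent exists, its bit size is not bounded by any function computable with a halting oracle.

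## 1 Introduction

An RNN language model reads a string token by token and predicts each next token from its hidden state. The product of these predictions is the weight of the string, so the network is a finite description of a weighted language. Chen et al. (2018) asked which standard algorithms for automata carry over to such descriptions. For single-layer ReLU RNNs with rational weights, they proved that consistency, equivalence, minimization and the best string problem are undecidable.

For classical models, minimization is a by-product of equivalence. Over a given alphabet there are only finitely many automata with $n$ states, or grammars in Chomsky normal form with $n$ nonterminals. Finitely many equivalence tests therefore tell whether a device can be shrunk to size $n$. Weighted automata over a field offer infinitely many candidates, but linear algebra finds a smallest one (Schützenberger, 1961). The undecidability proof of Chen et al. fits this pattern. It asks whether *zero* neurons suffice, which amounts to one equivalence test, and so it leaves open whether minimization has any difficulty of its own.

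Later work has proved undecidability for equivalence between RNNs and automata (Marzouk and de la Higuera, 2020), for extensional properties of RNNs (Dantsin and Wolpert, 2024), and for reachability in iterated networks of width four (Bournez et al., 2026). Neuron minimization for feedforward networks with two hidden layers is NP-hard (Lee, 2026). To our knowledge, the bound of Chen et al. has remained the strongest one for RNN minimization.

We determine how far that bound can be raised by answering three questions.

- **Minimization:** Could we minimize RNNs if we could test equivalence? No, already for a budget of two neurons. For consistent RNNs and a budget of one neuron, a halting oracle suffices.
- **Minimality:** Is it easier to decide whether even one neuron can be saved? No. For consistent RNNs, it also does not help to allow real weights in the smaller network.
- **Size:** How many bits can the weights of the smaller network need? For two neurons, more than any bound computable with a halting oracle.

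The main construction hides an infinite bit sequence in the activation of one neuron. The outputs disclose the sequence bit by bit, but they never disclose the activation itself. A larger network can generate the bits as they are needed, whereas a two-neuron network has to hold all of them in a rational number from the start.

## 2 Definitions and notations

We use the model of Chen et al. (2018). Let $\Sigma$ be an alphabet, let $\#\notin\Sigma$ mark the start and end of a string, and put $\Sigma_\#=\Sigma\cup\{\#\}$. We write $\sigma(v)=\max(0,v)$, applied coordinatewise. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise.

**Definition 1.** An *RNN* is a tuple $R=\langle\Sigma,N,h_{-1},W,W',E,E'\rangle$ with

- a finite set $N$ of neurons and an initial vector $h_{-1}\in\mathbb Q^N$,
- a transition matrix $W\in\mathbb Q^{N\times N}$ and biases $W'_a\in\mathbb Q^N$ for $a\in\Sigma_\#$, and
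- output parameters $E\in\mathbb Q^{\Sigma_\#\times N}$ and $E'\in\mathbb Q^{\Sigma_\#}$.

Its *size* $|R|$ is the length of its binary encoding. Weights are rational unless we explicitly allow real ones.

**Definition 2.** On input $s=s_1\cdots s_m$, put $s_0=\#$ and
$$h_t=\sigma(Wh_{t-1}+W'_{s_t})\qquad(0\le t\le m).$$
We write $h_s$ for the last state $h_m$. The next-token distribution $\Pr(\cdot\mid s)$ is the softmax of $Eh_s+E'$, and
$$R(s)=\Pr(\#\mid s)\prod_{t=1}^m\Pr(s_t\mid s_1\cdots s_{t-1}).$$
The RNN is *consistent* if $\sum_sR(s)=1$. Two RNNs are *equivalent* if they give every string the same weight.

We mostly work with the *log-odds* $\ell_R(s)\in\mathbb Q^\Sigma$, defined by
$$\ell_R(s)(a)=\ln\frac{\Pr(a\mid s)}{\Pr(\#\mid s)}.$$
They have the form $\ell_R(s)=Ah_s+A'$ for a rational matrix $A$ and a rational vector $A'$. Every such affine function arises from suitable $E$ and $E'$. The following facts are proved in the appendix.

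**Lemma 3.** *The following hold also for real weights.*

1. *RNNs with the same log-odds are equivalent.*
2. *If $R$ is consistent and $R'$ is equivalent to $R$, then $\ell_{R'}=\ell_R$.*
3. *An RNN with bounded log-odds is consistent.*

A problem is in $\Pi^0_1$ if it has the form $\forall x\,P$ with $P$ decidable. It is in $\Sigma^0_2$ or $\Pi^0_2$ if it has the form $\exists x\forall y\,P$ or $\forall x\exists y\,P$, respectively. Completeness refers to computable many-one reductions. A halting oracle decides every $\Pi^0_1$ problem, but no $\Sigma^0_2$-hard or $\Pi^0_2$-hard problem. A Turing machine is *total* if it halts on every input, and totality is $\Pi^0_2$-complete (Soare, 1987). Whenever we restrict a problem to consistent RNNs, consistency is a promise.

The weights $R(s)$ are computable reals, so a difference between two RNNs can be found by search. Equivalence is therefore in $\Pi^0_1$.

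The next example is the basis of our main reduction. It uses the base-4 encoding of Siegelmann and Sontag (1995) and the idea of storing a sequence in a real weight (Siegelmann and Sontag, 1994). Comparison with a stored threshold also underlies the cut languages of Šíma and Savický (2018).

**Example 4.** Fix $n\ge2$ and let $\Sigma_n=\{0,1,\dots,\max(1,n-2)\}$. Put $b(0)=b(\#)=0$ and $b(a)=1$ for $a\ge1$. Let $d=d_0d_1d_2\cdots$ be a bit sequence with $d_0=d_1=0$. For $s=s_1\cdots s_t$ define
$$\begin{aligned}
\ell_d(s)(0)&=[\,b(s_1)\cdots b(s_{t-1})>d_1\cdots d_{t-1}\,],\\
\ell_d(s)(a)&=[\,s\text{ ends in }a\text{ and }a\le n-2\,]\qquad(a\ge1).
\end{aligned}$$
Here $>$ is the lexicographic order, and the first bracket is $0$ for $t\le1$. Let $L_d$ be the weighted language with these log-odds.

We compute $L_d$ with $n$ neurons. The coordinates $1,\dots,n-2$ take one neuron each, driven by its bias alone. For coordinate $0$, let
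$$\theta_t=\sum_{j>t}(1+2d_j)\,4^{t-j}\in[\tfrac13,1],$$
and use two neurons $x$ and $f$ with $x_{-1}=\theta_{-1}$, $f_{-1}=0$ and
$$x_t=\sigma\bigl(4x_{t-1}-1-2b(s_t)\bigr),\qquad f_t=\sigma(1-3x_{t-1}).$$
If $x_{t-1}=\theta_{t-1}$, then $x_t=\sigma\bigl(\theta_t+2(d_t-b(s_t))\bigr)$. Thus $x_t=\theta_t$ as long as the input matches $d$. At the first mismatch there are two cases.

**Case 1:** The input bit is larger. Then $x$ drops to $0$ and stays there.

**Case 2:** The input bit is smaller. Then $x\ge1$, and this persists because $4x-3\ge1$.

Hence $f_t=\ell_d(s_1\cdots s_t)(0)$. The only parameter that can be irrational is $\theta_{-1}$, and it is rational if $d$ has finitely many ones.

We also need a network that generates bit sequences. Its construction is a standard stack simulation and is given in the appendix.

**Lemma 5.** *There is a fixed recurrence $g_t=\sigma(Ug_{t-1}+u)$, with rational $U$ and $u$ and a designated neuron $p$, for which the following holds. From a Turing machine $M$ we can compute a rational vector $g_{-1}$, of which only one entry depends on $M$, such that:*

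1. *all activations lie in $[0,2]$;*
2. *$d_t:=g_{t-1}(p)$ is a bit for every $t\ge0$, and $d_0=d_1=0$;*
3. *$d$ has infinitely many ones if and only if $M$ is total;*
4. *if $t<t'$ are consecutive positions of ones in $d$, then $t'>2^{t^2}$.*

## 3 Minimization

**Minimization with budget $n$:** The input is an RNN $R$. The answer is "yes" exactly if some RNN with at most $n$ neurons is equivalent to $R$.

The problem is in $\Sigma^0_2$, also when $n$ is part of the input, because it asks whether some rational RNN passes a $\Pi^0_1$ test. Table 1 compares our results with the earlier ones.

| Problem, for consistent RNNs | Difficulty |
|---|---|
| Equivalence | $\Pi^0_1$-complete |
| Minimization, budget $0$ | $\Pi^0_1$-complete |
| Minimization, budget $1$ | **decidable with a halting oracle** |
| Minimization, any fixed budget $n\ge2$ | **$\Sigma^0_2$-complete** |
| Minimality | **$\Pi^0_2$-complete** |

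*Table 1: New results are in bold. Hardness in the first two rows is due to Chen et al. (2018). For budget $0$, the only candidate has the constant log-odds $\ell_R(\varepsilon)$.*

The heart of the matter is that no rational network, however it is wired, can replace the one in Example 4 when the ones of $d$ are infinite in number and sparse. We confine its states to a line and then apply Liouville's observation that a rational number with a small denominator cannot be very close to a fixed rational without being equal to it.

**Lemma 6.** *Let $n\ge2$. Suppose that $d_0=d_1=0$, that $d$ has infinitely many ones, and that consecutive positions $t<t'$ of ones satisfy $t'>2^{t^2}$. Then no RNN with rational weights and at most $n$ neurons computes $L_d$.*

*Proof.* Suppose that $R'$ does. The network of Example 4 has bounded log-odds, so by Lemma 3 we have $\ell_d(s)=Ah_s+A'$ for the states $h_s$ of $R'$. In this proof, $h_t$ denotes the state of $R'$ after the input $d_1\cdots d_t$. Constants may depend on $R'$.

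*Step 1: the states $h_t$ are pairwise distinct.* For every $w\in\{0,1\}^*$,
$$\ell_d(d_1\cdots d_t\,w\,0)(0)=[\,w>d_{t+1}\cdots d_{t+|w|}\,].\tag{1}$$
The left side depends only on $h_t$ and $w$. So $h_t$ determines the tail $d_{t+1}d_{t+2}\cdots$. Two equal states would make $d$ eventually periodic, which it is not.

*Step 2: along a run of zeros, the state moves on a line.* We have $\ell_d(\varepsilon)=0$. The values of $\ell_d$ on the string $10$ and on the letters $1,\dots,n-2$ are $n-1$ different unit vectors. Hence $A$ has rank at least $n-1$, and
$$\Lambda=\{h:Ah+A'=0\}$$
is a rational affine space of dimension at most one. It contains $h_t$ whenever $d_t=0$, so it is a line by Step 1.

Choose a neuron $i$ that is not constant on $\Lambda$, and let $h(x)$ be the point of $\Lambda$ whose $i$-th coordinate is $x$. There are rationals $\lambda$ and $c$ with
$$(Wh(x)+W'_0)(i)=\lambda x+c\qquad\text{for all }x.$$
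Write $x_t$ for the $i$-th coordinate of $h_t$. If $d_t=d_{t+1}=0$, then $x_{t+1}=\sigma(\lambda x_t+c)$. By Step 1, the point $h(0)$ is visited at most once. For all large $t$, therefore,
$$d_t=d_{t+1}=0\quad\Longrightarrow\quad x_{t+1}=\lambda x_t+c.\tag{2}$$

*Step 3: a run can end only by crossing one of finitely many points.* Let $\varphi(x)$ be the log-odds of the letter $0$ after $R'$ reads $10$ from the state $h(x)$. The function $\varphi$ is piecewise affine with finitely many pieces. So the set $Y=\{x:\varphi(x)=1\}$ has a finite boundary $Z$. By (1) with $w=1$, if $d_t=0$, then $x_t\in Y$ exactly when $d_{t+1}=0$.

Take consecutive ones at positions $t$ and $t+m+1$, with $t$ large. Then $m\ge2^{t^2}-t$. We have $x_{t+m-2}\in Y$ and $x_{t+m}\notin Y$. The closed interval between these two numbers thus contains some $\zeta\in Z$.

*Step 4: the crossing comes too early.* Each step of $R'$ increases the common denominator of the state, and its norm plus one, by at most a constant factor. Hence $x_{t+1}$ has denominator and absolute value at most $2^{O(t)}$. We apply (2) to $x_{t+1},\dots,x_{t+m}$.

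**Case 1:** $\lambda\in\{0,-1\}$, or $\lambda=1$ and $c=0$. Then $x_{t+2}=x_{t+4}$, contrary to Step 1.

**Case 2:** $\lambda=1$ and $c\ne0$. Then $x_{t+m}=x_{t+1}+(m-1)c$ is within $2|c|$ of $\zeta$, so $m\le2^{O(t)}$.

**Case 3:** $|\lambda|\notin\{0,1\}$. Put $x^*=c/(1-\lambda)$ and $y_j=x_{t+j}-x^*$, so that $y_j=\lambda^{j-1}y_1$ for $1\le j\le m$. Step 1 gives $y_1\neq0$. Since $x^*$ is a fixed rational,
$$2^{-O(t)}\le|y_1|\le2^{O(t)}.$$
The numbers $y_{m-2}$ and $y_m=\lambda^2y_{m-2}$ are nonzero and have the same sign, and $\zeta-x^*$ lies between them. Thus $\zeta\ne x^*$, and $|y_m|$ is within a constant factor of $|\zeta-x^*|$. The latter is one of finitely many positive constants. It follows that $|\lambda|^{m-1}$ lies between $2^{-O(t)}$ and $2^{O(t)}$, so $m=O(t)$.

For large $t$, the last two cases contradict $m\ge2^{t^2}-t$. ∎

**Theorem 7.** *For every fixed $n\ge2$, minimization with budget $n$ is $\Sigma^0_2$-complete. It is hard already for consistent RNNs over $\max(2,n-1)$ letters that differ from each other only in one initial activation.*

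*Proof.* We reduce from non-totality. Given $M$, take the network and the sequence $d$ of Lemma 5, with the bias $u$ for every token. We extend it to an RNN $R_M$ that computes $L_d$.

Add two neurons that maintain the quantity
$$c_t=\sigma(\xi_t+1)-\sigma(\xi_t-1)-1,\qquad\text{where }\ \xi_t=2c_{t-1}+b(s_t)-g_{t-1}(p).$$
Their initial activations are $1$ and $0$, so $c_{-1}=0$. The value $c_t$ is $\xi_t$ clipped to $[-1,1]$. It remains $0$ while the input matches $d$. At the first mismatch it becomes $b(s_t)-d_t=\pm1$, and it never changes afterwards. One more neuron, $\sigma(c_{t-1})$, therefore computes coordinate $0$ of $\ell_d$. The other coordinates are computed as in Example 4.

The RNN $R_M$ has rational weights and bounded log-odds, so it is consistent. If $M$ is not total, then $d$ has finitely many ones, and Example 4 gives an equivalent rational RNN with $n$ neurons. If $M$ is total, Lemma 6 shows that there is none. ∎

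For comparison, minimizing a labelled Markov chain can require irrational probabilities (Chistikov et al., 2017). Taking $M$ total and $n=2$ gives an analogue for RNNs.

**Corollary 8.** *There is a consistent rational RNN over two letters that has a two-neuron equivalent with real weights, but none with rational weights.*

A single neuron cannot hide anything, because its activation can be read off any nonconstant output. This makes the budget in Theorem 7 optimal.

**Theorem 9.** *With a halting oracle we can decide whether a given RNN has the same log-odds as some one-neuron RNN, and find one if it does. In particular, for consistent RNNs, minimization with budget $1$ is decidable with a halting oracle.*

*Proof.* Let $\ell=\ell_R$. We enumerate certificates of three kinds and stop at the first valid one.

- **(Y)** A one-neuron RNN with log-odds $\ell$.
- **(N1)** A length $T$ such that no one-neuron RNN matches $\ell$ on all strings of length at most $T$.
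- **(N2)** A coordinate $y_s$ of $\ell(s)$ and rationals $w$ and $(c_a)_{a\in\Sigma}$ such that $y_{sa}=wy_s+c_a$ for all $s$ and $a$, and $y$ is unbounded both above and below.

A certificate (N2) rules out one neuron, since an affine function of one nonnegative activation is bounded on one side.

The oracle can check (Y), (N1) and the recurrence in (N2), as these are $\Pi^0_1$ statements. Given the recurrence, unboundedness is decidable. Indeed, the maximum and the minimum of $y$ over strings of length $t$ each satisfy an explicit recurrence $z_{t+2}=w^2z_t+\text{const}$.

It remains to show that some certificate exists. Suppose that there is no certificate (N1), and let $R_T$ be a one-neuron RNN that matches $\ell$ up to length $T$. If $\ell$ is constant, we have (Y). Otherwise choose a nonconstant coordinate $y$. Any finitely many values of $\ell$ are collinear, so $\ell(s)$ is a rational affine function of $y_s$.

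For large $T$, the activation $h_s$ of $R_T$ satisfies $y_s=\kappa_Th_s+m_T$ for $|s|\le T$, with $\kappa_T\ne0$. After passing to a subsequence and possibly negating $y$, we may assume $\kappa_T>0$. Then there are rationals $w_T$ and $c_{T,a}$ such that, for $|s|<T$,
$$y_s\ge m_T\qquad\text{and}\qquad y_{sa}=\max(m_T,\ w_Ty_s+c_{T,a}).\tag{3}$$
Call rationals $m,w,(c_a)$ a *solution* if they satisfy (3) for all strings $s$. A solution yields (Y), with the activation $y_s-m$.

If $y$ takes finitely many values, only finitely many triples $(y_s,a,y_{sa})$ occur. The parameters of $R_T$ then form a solution for large $T$.

So let $y$ take infinitely many values. Call a pair $(s,a)$ *free* if $y_{sa}>y_v$ for some string $v$. Since $m_T\le y_v$ for large $T$, a free pair satisfies $y_{sa}=w_Ty_s+c_{T,a}$ for large $T$. Some letter has two free pairs with different values $y_{sa}$. These force $w_T$ to be eventually equal to a constant $w$. For each letter $a$ with a free pair, $c_{T,a}$ is then eventually equal to a constant $c_a$.

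**Case 1:** $y$ has no minimum. All pairs are free, so $y_{sa}=wy_s+c_a$ always holds. If $y$ or $-y$ is bounded below, any rational lower bound completes a solution for it. Otherwise we have (N2).

**Case 2:** $y$ has a minimum $m$. For large $T$ we have $m_T\le m\le y_{sa}$. So (3) gives $y_{sa}=\max(m,wy_s+c_a)$ for every letter $a$ with a free pair. Fix such a letter $a$, and let $a'$ be a letter without a free pair, so that $y_{sa'}=m$ for all $s$. The states of $R$ after $sa$ and $sa'$ differ coordinatewise by at most $|W'_a-W'_{a'}|$. Hence $|y_{sa}-y_{sa'}|\le C$ for some rational $C$ independent of $s$. It follows that $wy_s+c_a-C\le m$ for all $s$. Setting $c_{a'}=c_a-C$ for each such $a'$ completes a solution.

The statement about consistent RNNs follows from Lemma 3. ∎

## 4 Minimality

In Theorem 7 the input has many more neurons than the budget, and by Corollary 8 the reduction depends on the rationality of the weights. We now remove both features, at the cost of a larger fixed alphabet.

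**Minimality:** The input is an RNN $R$. The answer is "yes" exactly if no RNN with fewer neurons is equivalent to $R$.

The reduction rests on a familiar device. A signed quantity is stored in two ReLU neurons, but if it is bounded, one neuron with an offset suffices. We make boundedness depend on totality, and we expose all other neurons in the output so that none of them can be saved.

**Theorem 10.** *Minimality is $\Pi^0_2$-complete. It is hard already for consistent RNNs with a fixed alphabet and a fixed number of neurons. On consistent RNNs it remains $\Pi^0_2$-complete if the smaller RNN may have real weights.*

*Proof.* With rational weights, the complement is in $\Sigma^0_2$ as in Section 3.

For real weights, let $R$ be consistent. We claim that a smaller equivalent exists if and only if there is an integer $K$ such that, for every $T$, some RNN with $|N|-1$ neurons and parameters in $[-K,K]$ matches $\ell_R$ up to length $T$. This follows from Lemma 3, since for fixed $K$ the matching parameter vectors form a decreasing sequence of compact sets. For given $K$ and $T$, the condition is a sentence about the ordered field of reals, and hence decidable (Tarski, 1951). So the complement is again in $\Sigma^0_2$.

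For hardness, we construct from $M$ an RNN $S_M$ that is minimal if and only if $M$ is total.

*Working neurons.* Take the network of Lemma 5, with the bias $u$ for the tokens $0$, $1$ and $\#$. Add two neurons, initially $0$, with
$$v^+_t=\sigma\bigl(g_{t-1}(p)+[s_t=1]-1\bigr),\qquad v^-_t=\sigma\bigl(g_{t-1}(p)+[s_t=0]-1\bigr).$$
Call all these neurons *working* neurons. Let $k$ be their number, $V$ their transition matrix, and $V'_a$ their biases. On binary inputs their state lies in $[0,2]^k$. Choose an integer $B\ge1$ with $\|Vg\|_\infty\le B$ on this cube.

*Probes.* For each working neuron $i$, add a letter $\tau_i$, called a *probe*. Its bias is $B+1$ at neuron $i$ and $-B$ at all other working neurons. Reading $\tau_i$ after a binary string gives the working state $\gamma e_i$, where $e_i$ is the $i$-th unit vector and $1\le\gamma\le2B+1$.

*Switch.* Add a neuron $o$ with $o_{-1}=1$ and $o_t=\sigma(o_{t-1}-[s_t\text{ is a probe}])$. Choose an integer $C$ that bounds all entries of $Vg+V'_a$ from above, for all tokens $a$ and all $g\in[0,2B+1]^k$. Add $C(o_{t-1}-1)$ to the input of every working neuron. This has no effect up to and including the first probe. From the next step on, all working neurons are $0$.

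*Accumulator.* Let $x_{-1}=0$ and $x_t=x_{t-1}+v^+_{t-1}-v^-_{t-1}$. Store $x_t$ as the difference of two neurons $\sigma(x_t)$ and $\sigma(-x_t)$.

*Output.* The network has $k+3$ neurons and $k+2$ letters. Its $k+2$ log-odds are the $k$ working activations, $o$ and $x$, with $x$ assigned to a probe letter. All of them except $x$ are bounded.

The RNN $S_M$ is consistent. The log-odds of $0$ and $1$ are bounded, so at each step the probability of choosing one of these two letters is bounded away from $1$. A generated string therefore almost surely ends or reaches a probe. One step after the first probe the log-odds become constant, and the string again ends almost surely.

The log-odds affinely span $\mathbb R^{k+2}$. To see this, write them in the order (working state, $o$, $x$):

- The string $\tau_i$ gives $(\gamma_ie_i,0,0)$ with $\gamma_i\ge1$.
- The string $\tau_p0$ gives $(0,0,0)$.
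- The string $\tau_{v^+}0$ gives $(0,0,\gamma)$ with $\gamma\ge1$.
- The empty string gives a vector with $o=1$.

**Case 1:** $M$ is not total. If $d$ has $J$ ones, then $|x|\le X:=J+2B+1$ on all inputs. A single neuron holding $x+X$ can replace the two accumulator neurons, so $S_M$ is not minimal.

**Case 2:** $M$ is total. Then $x\to+\infty$ along the strings $1^t$, and $x\to-\infty$ along $0^t$. Suppose that an equivalent RNN, possibly with real weights, has at most $k+2$ neurons. By Lemma 3 its states satisfy $Ah_s+A'=\ell_{S_M}(s)$. By the spanning property, $A$ is square and invertible. Thus
$$h_s=x\cdot A^{-1}e+(\text{a bounded vector}),$$
where $e$ is the unit vector of the coordinate $x$. Some entry of $A^{-1}e$ is nonzero, so the corresponding neuron is negative on some input. This is impossible for a ReLU, and $S_M$ is minimal. ∎

For comparison, recognizing shortest programs is also beyond a halting oracle (Meyer, 1972). In that setting, however, equivalence is itself $\Pi^0_2$-complete. For RNNs, minimality is strictly harder than equivalence.

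## 5 Size of the minimized RNN

Chen et al. (2018) used the Busy Beaver function to show that best strings can be longer than any computable bound. That function is computable with a halting oracle. The cost of removing neurons is beyond all such functions.

Let $F_n(m)$ be the least number with the following property: every consistent RNN of size at most $m$ that has an equivalent with at most $n$ neurons has such an equivalent of size at most $F_n(m)$. We pass from decidability to size by the method of Hartmanis (1980), in the oracle form used by Beigel and Gasarch (2016).

**Theorem 11.** *For $n\ge1$, the function $F_n$ is bounded by a function computable with a halting oracle if and only if $n=1$.*

*Proof.* For $n=1$, run the algorithm of Theorem 9 on every RNN of size at most $m$. The largest size of a network it returns bounds $F_1(m)$.

Let $n\ge2$, and suppose that $G\ge F_n$ is computable with the oracle. Given $M$, list the finitely many RNNs with at most $n$ neurons and size at most $G(|R_M|)$. Ask the oracle whether any of them is equivalent to $R_M$. By the proof of Theorem 7, this decides totality with a halting oracle, which is impossible. ∎

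## 6 Conclusion

For single-layer ReLU RNNs with rational weights, we have shown the following.

1. Minimization:
   - (a) It is $\Sigma^0_2$-complete for every fixed budget $n\ge2$, already over $\max(2,n-1)$ letters.
   - (b) For consistent RNNs and budget $1$, a halting oracle decides it.
2. Minimality is $\Pi^0_2$-complete. For consistent RNNs, this remains true when the smaller network may have real weights.
3. The size of a two-neuron equivalent has no bound computable with a halting oracle.

The first and second items are complete classifications, so the undecidability of minimization cannot be raised any further in the arithmetical hierarchy. They also show that compressing an RNN exactly involves more than verifying a candidate. Even with a perfect equivalence test, there is no general way to tell when the search for a smaller network may be abandoned.

Our reductions use at least two letters and separate $n$ neurons from $n+1$. We leave open whether minimization is $\Sigma^0_2$-hard over one letter, and whether a halting oracle can approximate the minimal number of neurons within some constant factor.

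## Appendix

**Proof of Lemma 3.** The log-odds determine the next-token distributions, which proves the first claim.

Let $P(s)=\prod_{t=1}^{|s|}\Pr(s_t\mid s_1\cdots s_{t-1})$. From $P(s)=R(s)+\sum_aP(sa)$ we obtain
$$\sum_wR(sw)\le P(s)\qquad\text{and}\qquad\sum_{|s|<t}R(s)+\sum_{|s|=t}P(s)=1.$$
If $R$ is consistent, summing the inequality over all $s$ of length $t$ shows that it is an equality for each of them. The string weights then determine $P$, and hence $\ell_R(s)(a)=\ln\bigl(P(sa)/R(s)\bigr)$. An RNN equivalent to $R$ is also consistent, so the second claim follows.

If the log-odds are bounded, then $\Pr(\#\mid s)\ge\delta$ for some $\delta>0$ and all $s$. Thus $\sum_{|s|=t}P(s)\le(1-\delta)^t\to0$, which proves the third claim. ∎

**Proof of Lemma 5.** We adapt the stack simulation of Siegelmann and Sontag (1995).

A *two-stack program* is a finite directed graph of states with a start state. Each stack holds an infinite word over $\{1,3\}$ that ends in ones. A state has either one outgoing edge, labelled "push $e$ on stack $j$", or two outgoing edges, labelled "pop $1$ from stack $j$" and "pop $3$ from stack $j$". In the latter case the edge matching the top digit is taken. Two stacks can hold the two halves of a Turing tape, so these programs can carry out any algorithm.

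We fix one program, which finds the code of $M$ on its first stack. In round $k=0,1,2,\dots$ it does the following.

1. It simulates $M$ on input $k$ until $M$ halts.
2. If $k>0$, it simulates its own computation up to the previous signal, counts the number $i$ of steps, and then idles for $2^{9i^2}$ steps. The program can contain its own description, by the construction behind the recursion theorem.
3. It *signals* by passing through a marked state, which is not the start state.

There are infinitely many signals if and only if $M$ is total. Consecutive signals at steps $i<i'$ satisfy $i'>2^{9i^2}$.

We encode a stack $e_1e_2\cdots$ by the rational number $\sum_je_j4^{-j}\in[\frac13,1]$. The network has three groups of neurons, and each group reads only the preceding one, cyclically.

*Group 1* holds a configuration. It has an indicator $z_q$ for each state $q$ and the two stack values $r_1,r_2$.

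*Group 2* holds copies $\bar z_q$ and $\bar r_j$, together with
$$\alpha_j=\sigma(4r_j-2)\qquad\text{and}\qquad\beta_j=\sigma(4r_j-3).$$
The difference $\alpha_j-\beta_j$ is $1$ if the top digit of stack $j$ is $3$, and $0$ otherwise.

*Group 3* has three neurons for each edge $\eta$. If $\eta$ leaves the state $q$, let
$$\mu_\eta=\begin{cases}\bar z_q&\text{if }\eta\text{ is a push},\\ \bar z_q-1+(\alpha_j-\beta_j)&\text{if }\eta\text{ pops }3\text{ from stack }j,\\ \bar z_q-(\alpha_j-\beta_j)&\text{if }\eta\text{ pops }1\text{ from stack }j.\end{cases}$$
Then $\mu_\eta=1$ for the edge that is taken, and $\mu_\eta\le0$ for all others. Let $\nu_{\eta,j}$ be the value of stack $j$ after $\eta$, namely $\bar r_j$, $(\bar r_j+e)/4$ or $4\bar r_j-e$. It is always at most $3$. The three neurons are
$$y_\eta=\sigma(\mu_\eta)\qquad\text{and}\qquad\rho_{\eta,j}=\sigma\bigl(\nu_{\eta,j}+3(\mu_\eta-1)\bigr)\quad(j=1,2).$$
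They hold $1$ and the new stack values for the edge that is taken, and they vanish for all other edges. Group 1 closes the cycle with
$$z_q=\sigma\Bigl(\sum_{\eta\text{ entering }q}y_\eta\Bigr),\qquad r_j=\sigma\Bigl(\sum_\eta\rho_{\eta,j}\Bigr).$$

If a group is entirely zero, so is the next group one step later. Let $g_{-1}$ hold the initial configuration in Group 1 and zeros elsewhere. Only the entry $r_1$ depends on $M$. Group 1 then holds the configuration after $i$ program steps at time $3i-1$, and it is zero at all other times. All activations lie in $[0,2]$.

Let $p$ be the indicator of the marked state. Then $d_t=1$ exactly if $t=3i$ and the program signals at step $i$. In particular $d_0=d_1=0$, and consecutive positions $t=3i$ and $t'=3i'$ of ones satisfy $t'>2^{9i^2}=2^{t^2}$. ∎
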